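# Unification of Term Graphs Is Decidable over Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A term graph is a graph pattern whose variables are hyperedges to be replaced by graphs. The unification problem asks whether some substitution makes given pairs of term graphs isomorphic. Its versions for words and ordered trees were shown decidable by Makanin and by Jeż. We prove that it is decidable over graphs of any given treewidth. Variables may have any number of ports and any number of occurrences, and their values may be constrained in counting monadic second-order logic. It is also decidable whether there are only finitely many solutions. Firstly, we bound the parallel and series repetitions in a smallest or largest solution. Secondly, we decompose such a solution, at every scale, into a bounded skeleton and parts on which all occurrences of a variable agree. Finally, we compare two scales and obtain a computable bound on the size of the solution.

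***key words:*** *term graph, graph unification, word equations, treewidth, graph languages*

## 1. Introduction

We study equations between graph patterns. Uchida et al. [17] introduced term graphs as the terms of formal graph systems, which are logic programs on graphs. Takami et al. [16] proved that the languages of Two-Terminal Series Parallel (TTSP) term graphs with distinct variables are polynomial time inductively inferable from positive data. Their basic operation is *matching*, which compares a pattern with a graph. To decide whether two hypotheses explain a common example, or whether a clause applies to a goal with variables, one must compare a pattern with a pattern. This is *unification*.

The parse trees of [16] show what is involved. Series composition is associative, so $x*a=a*x$ is a word equation. Parallel composition is also commutative, so $x//x=y//y//y$ is a linear Diophantine problem. If every variable stands for a TTSP graph between two ports, the two kinds of equations can be combined by the method of Baader and Schulz [1]. A variable with more ports can cut across the parse tree. Beyond TTSP graphs there are also ladders, fans and twisted cylinders, which can overlap their own copies in many ways.

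We show that unification is nevertheless decidable whenever the treewidth of the values is bounded. Firstly, we show that a smallest solution contains no long parallel or series repetition. The series case needs a periodicity lemma for graphs, in the spirit of Fine and Wilf [5], with constants independent of the size of the period. Secondly, we show that without series repetitions only boundedly many suitably chosen copies of a subgraph can share a vertex. These copies provide a substitute for the parse tree. Finally, a pumping argument over different scales bounds the size of the solution.

Graph unification with hyperedge variables was introduced by Plump and Habel [12], who decided a restricted form by means of linear Diophantine equations. Schaefer and Štefankovič [13] studied the related problem with the subgraph relation in place of isomorphism. Makanin [8] decided word equations, Schulz [14] added regular constraints, and Plandowski [11] decided finiteness of the solution set. Jeż [6] decided context unification, the corresponding problem for ordered ranked trees. That is the closest published result known to us. The decidability results of [6], [8], [11], [14] are special cases of our theorem, and our proof does not use them.

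We do borrow several ideas. Bounding repetitions in a smallest solution is due to Makanin. Factorizing a solution at the occurrences of a few words taken from the ends of the variables comes from Plandowski [10] and Diekert et al. [4]. Replacing a part with a small boundary by an equivalent part is the protrusion method [2]. Lemma 2 is a form of the anti-isolation lemma attributed to Marx (see [9]).

Sect. 2 gives the definitions, and Sect. 3 states the results and reduces them to a size bound. Sect. 4 deals with repetitions, Sect. 5 proves the size bound, and Sect. 6 concludes.

## 2. Preliminaries

Let $\Lambda$ be a finite alphabet in which every label has a positive rank. A *hypergraph* has finitely many vertices and edges. Each edge has a label and is attached to a list of vertices whose length is the rank of the label. The *underlying graph* joins two vertices if they lie on a common edge. Treewidth refers to the underlying graph.

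**Definition 1:** Every variable $x$ has a rank $r(x)\ge 0$. A *term graph* is a hypergraph with additional edges labeled by variables. An edge labeled $x$ is attached to $r(x)$ distinct vertices, and $x$ may label many edges. A *substitution* $\theta$ assigns to each $x$ a hypergraph $\theta(x)$ with a list of $r(x)$ distinct vertices, its *ports*. The *instance* $g\theta$ is obtained by replacing each edge labeled $x$ with a new copy of $\theta(x)$, whose ports are identified in order with the vertices of that edge. This copy is an *occurrence* of $x$.

In the proofs we use simpler objects. A *graph* is a directed edge-labeled graph without loops and with at most one edge between any two vertices. Adjacency and connectivity ignore directions. For a vertex set $C$, let $N(C)$ be the set of its neighbors outside $C$, and let $N[C]=C\cup N(C)$. Two sets *touch* if they intersect or are adjacent. Connected sets are nonempty.

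A *piece* of rank $r$ is a graph with a list of $r$ distinct, pairwise nonadjacent ports. Its other vertices form its *interior*. If $S$ lists $N(C)$, then $G\langle C,S\rangle$ is the piece with interior $C$, ports $S$, and the edges of $G$ that meet $C$. Two vertex sets are *copies* of each other if their pieces are isomorphic for some orderings of the ports. Pairwise nontouching sets can be replaced by other pieces simultaneously.

The *incidence graph* of a hypergraph has an extra vertex for each edge $e$. From it there is an edge to each vertex $v$ of $e$, labeled by the label of $e$ and the positions of $v$ in $e$.

*Counting monadic second-order logic* (CMSO) quantifies over vertices and vertex sets, and can test cardinalities modulo fixed integers. Ports are constants. A sentence about a hypergraph is evaluated in its incidence graph.

Fix a quantifier rank and a finite set of moduli. The *type* of a piece is the set of such sentences that it satisfies. We use two standard facts [3]:

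- There are at most $\nu(r)$ types of rank at most $r$, where $\nu(r)$ is computable.
- Replacing part of the interior of a piece by a piece of the same type preserves the type of the whole.

Consequently, suppose that $K_0,K_1,\dots$ have rank $r$ and that each $K_{i+1}$ is obtained by plugging $K_i$ into one fixed surrounding. Then

$$K_i\text{ and }K_j\text{ have the same type if } i,j\ge \nu(r)\text{ and }\nu(r)!\mid i-j. \tag{1}$$

## 3. Main Results

**Unification Problem for Term Graphs.**
**Instance:** Term graphs $g_1,f_1,\dots,g_t,f_t$ over a given $\Lambda$, a CMSO sentence $\chi_x$ for each variable $x$ occurring in them, and an integer $w$.
**Question:** Is there a substitution $\theta$ such that $g_j\theta\cong f_j\theta$ for all $j$, and each $\theta(x)$ satisfies $\chi_x$ and has treewidth at most $w$?

Such a $\theta$ is a *solution*. Distinguished vertices, such as a source and a sink, can be indicated by edges of rank one.

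**Theorem 1:** The unification problem for term graphs is decidable. It is also decidable whether an instance has finitely many solutions up to isomorphism.

A *plain system* is an instance in which the constant parts of the term graphs are graphs, the values are required to be pieces, and the constraints themselves imply treewidth at most $w$. Here the constraints are evaluated directly in the pieces. The term graphs $g_j,f_j$ are its *sides*. The *size* of a solution $\theta$ is the total number of vertices of the graphs $\sigma\theta$, over all sides $\sigma$. A solution is *extremal* if its size is the least or the greatest among all solutions. Sects. 4 and 5 prove the following.

**Theorem 2:** From a plain system one can compute a number $B$ such that every extremal solution has size at most $B$.

*Proof of Theorem 1.* The excluded minors for treewidth at most $w$ are computable from $w$ [7], so we can include the treewidth condition in each $\chi_x$. Pass to incidence graphs, and add the constraint that each value is the incidence graph of a hypergraph with ports. This encoding commutes with substitution, preserves and reflects isomorphism, and raises treewidth by at most one. We obtain a plain system with the same solutions.

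By Theorem 2, solvability is decided by trying all substitutions of size at most $B$. There are infinitely many solutions if and only if some solution has a value with more than $B$ vertices, since a finite nonempty solution set has a largest member. For each $x$, we test this by adding the constraint that $\theta(x)$ has more than $B$ vertices and deciding solvability again. □

For a class $\mathcal K$ of hypergraphs, let $L_{\mathcal K}(g)$ be the set of instances of $g$ that belong to $\mathcal K$.

**Corollary 1:** Let $\mathcal K$ be a CMSO-definable class of bounded treewidth, such as the TTSP graphs. Given $g$ and $f$, one can decide whether $L_{\mathcal K}(g)\cap L_{\mathcal K}(f)$ is empty and whether it is finite. The values of the variables may be further restricted by CMSO sentences.

*Proof.* Rename the variables of $g$ and $f$ apart. Take a new variable $z$ of rank zero, constrained to $\mathcal K$, and the equations $g=z$ and $f=z$. In a solution, every value is a subhypergraph of $\theta(z)$, so Theorem 1 answers both questions. □

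The next two statements show that neither bounded treewidth nor the distinctness of attached vertices can be dropped from Theorem 1.

**Corollary 2:** Let $\mathcal K$ be a minor-closed class. Replace the treewidth condition by the condition that the underlying graphs of the values lie in $\mathcal K$. The resulting problem is decidable if and only if $\mathcal K$ has bounded treewidth.

*Proof.* The finitely many excluded minors of $\mathcal K$ give a CMSO definition, so Theorem 1 yields one direction. Conversely, the equation $x=x$ with a constraint expresses satisfiability over $\mathcal K$. Seese [15] proved that a class has bounded treewidth if its monadic second-order theory with edge set quantifiers is decidable. □

**Proposition 1:** If a variable edge may be attached several times to one vertex, the unification problem is undecidable.

*Proof.* Represent a nonempty word $a_1\cdots a_n$ over an alphabet $A$ by vertices $v_0,\dots,v_n$, one vertex for each letter of $A$, and edges $(v_{i-1},v_i,a_i)$. The ports are $v_0$, $v_n$ and the letter vertices. The treewidth is at most $|A|+1$, and regular conditions are expressible in CMSO.

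Given a Turing machine, let $x$ range over two-track words made of blocks $(c\#,c'\#)$, where $c,c'$ are successive configurations padded to equal length. Let $y$ and $z$ range over words $c\#$ with $c$ initial on empty input and accepting, respectively. These conditions are regular.

Attaching each port $(a,a')$ of $x$ to the vertex $a$ produces the upper track, and attaching it to $a'$ produces the lower track. After giving the letter vertices distinct labels, we can therefore write the equation $y\cdot\mathrm{lower}(x)=\mathrm{upper}(x)\cdot z$. It is solvable exactly when the machine accepts. □

## 4. Parallel and Series Repetitions in Extremal Solutions

Fix a plain system and an extremal solution $\theta$. Types refer to the quantifier rank and moduli of the constraints. Put $\varepsilon=-1$ if $\theta$ has least size, and $\varepsilon=1$ otherwise. No solution has a size that differs from that of $\theta$ in the direction $\varepsilon$.

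A quantity is *bounded* if it is at most a number computable from the system. Let $p$ be the total number of sides, of their vertices and of their variable edges, and put $b=2(w+p+1)$.

For a side $\sigma$ we write $G=\sigma\theta$, and $P\subseteq V(G)$ for the vertex set of $\sigma$. The treewidth of $G$ is at most $w+p$. A connected set that avoids $P$ lies in the interior of one occurrence of some $x$, and it has the same piece in $G$ as in $\theta(x)$. This is where we use that variable edges are attached to distinct vertices.

### 4.1 Three Combinatorial Lemmas

**Lemma 1:** Suppose that a vertex $u$ has neighbors in $r+1$ disjoint connected sets, each avoiding $u$ and having at least $z$ vertices. Then $u$ lies in no set $D$ with $|D|\le z$ and $|N(D)|\le r$.

*Proof.* Each of the $r+1$ sets would meet $N[D]$ without being contained in $D$, and so would meet $N(D)$. □

**Lemma 2:** Consider a family of connected sets in a finite graph, each containing a vertex $v$ and having at most $r$ neighbors. Its union is the union of at most $\gamma(r)=(r+1)^{r+2}$ of its members.

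*Proof.* Take a minimal subfamily $C_1,\dots,C_M$ with the same union, and assume $M\ge2$. Choose $x_i\in C_i$ outside all the other $C_j$. Call a set *admissible* if it contains $v$ and no $x_i$. Then $D_i=C_i\setminus\{x_i\}$ is admissible and has at most $r+1$ neighbors.

For admissible $R$, let $\kappa(R)$ be the least number of neighbors of an admissible superset of $R$, and put
$$I(R)=\{i:|N(D_i\cup R)|\le r+1\}.$$
This set is empty if $\kappa(R)>r+1$. Otherwise, let $R^*\supseteq R$ be a maximal admissible set with $\kappa(R)$ neighbors. Submodularity of $|N(\cdot)|$, applied to $D_i\cup R$ and $R^*$, gives $I(R)\subseteq I(R^*)$.

Every $C_i$ contains a vertex $y\in N(R^*)$. If $y$ is one of the $x_j$, it determines $i$. If not, then $i\in I(R)$ implies $i\in I(R^*\cup\{y\})$, and $\kappa(R^*\cup\{y\})>\kappa(R)$. There are at most $r+1$ choices of $y$. Downward induction on $\kappa$ now gives $M=|I(\{v\})|\le\gamma(r)$. □

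**Lemma 3:** Let $\kappa\ge1$, $q=(4\kappa)^\kappa$, $\ell>0$ and $\ell_1,\dots,\ell_\kappa\in[0,\ell]$. There is a function $\psi:[0,\ell]\to\{0,\dots,q\}$ with $\psi(\ell)\ge1$ such that, for every set $I$ of indices,
$$\Big|z-\sum_{i\in I}\ell_i\Big|<\frac{\ell}{4q}\quad\text{implies}\quad\psi(z)=\sum_{i\in I}\psi(\ell_i).$$
In particular, $\psi(z)=0$ for $z<\ell/(4q)$.

*Proof.* By Dirichlet's approximation theorem, there is an integer $1\le j\le q$ such that every $j\ell_i/\ell$ is within $1/(4\kappa)$ of an integer. Let $\psi(z)$ be an integer nearest to $jz/\ell$. □

### 4.2 Parallel Repetitions

**Lemma 4:** For each $r$ one can compute $d(r)$ such that no graph $G=\sigma\theta$ contains $d(r)$ connected sets $K$ that have the same neighborhood $S$ of size $r$ and isomorphic pieces $G\langle K,S\rangle$.

*Proof.* Fix a piece $W$ of rank $r$. The *stack* at a list $S$ is the family of all connected $K$ with neighborhood $S$ and $G\langle K,S\rangle\cong W$. Stacks with a common member are equal. Call a stack *big* if it has more than $r$ members. By Lemma 1, a member of a big stack touches no other member of any stack.

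The members of a stack that lie in the interior of one occurrence of $x$ form an *inner stack*. The inner stacks depend only on $\theta(x)$. If a stack is not itself an inner stack, then one of its members meets $P$, or $S\subseteq P$. The number of big stacks of this kind is therefore bounded in terms of $r$. Each consists of at most $p$ inner stacks and at most $p$ further members.

Let $\ell$ be the greatest number of members of a stack, over all sides. Apply Lemma 3 to the cardinalities of the inner stacks just described. The resulting $q$ is bounded in terms of $r$. Put $m=\nu(r)!$, and suppose that
$$\ell/(4q)>p+r+qm+\nu(r).$$
In every $\theta(x)$, change the number $z$ of members of each inner stack to $z+\varepsilon m\psi(z)$. Only big stacks change, and types are preserved by (1).

By Lemma 3, every stack of $G$ with $z$ members changes by exactly $\varepsilon m\psi(z)$ members. Members of a big stack are interchangeable, so the new graph depends only on the isomorphism class of $G$. We obtain a solution that contradicts extremality. Hence $\ell$ is bounded in terms of $r$. □

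### 4.3 Strips and Runs

**Definition 2:** A *strip* is an infinite graph $H$ with a finite set $T$ of *apices*, an automorphism $\varphi$ fixing every apex, and finite nonempty sets $B_i=\varphi^i(B_0)$, $i\in\mathbb Z$, called *floors*. We require that the union of the floors is the vertex set of $H^\circ=H-T$, that every edge of $H^\circ$ lies in a floor, and that $B_i\cap B_j=\emptyset$ for $|i-j|\ge2$.

Put $Y_i=B_i\cap B_{i+1}$, ordered compatibly with $\varphi$. The *width* is $k=|Y_i|$, and the *period* is $a=|B_i|-k$. The strip is *regular* if

- $k\ge1$ and the floors are connected,
- every apex has a neighbor in $B_0$, and
- $H^\circ$ has $k$ disjoint two-way infinite paths, its *strands*, each invariant under $\varphi$ and meeting every $Y_i$ exactly once.

A floor has at most $2a$ vertices, and $\varphi$ has $a$ orbits on $H^\circ$. The directions $i\to-\infty$ and $i\to\infty$ are the *left* and *right ends*.

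**Lemma 5:** Let $H$ be a strip of width $k$ and period $a$, and put $c=2^kk!$. Each component of $H^\circ$ either has at most $ca$ vertices or, together with its adjacent apices, is a regular strip of width at most $k$ and period at most $ca$.

*Proof.* We use induction on $k$. The case $k=0$ is clear.

Suppose that $B_1$ does not contain $k$ disjoint paths from $Y_0$ to $Y_1$. By Menger's theorem, it has a separation $(B',B'')$ of order less than $k$ with $Y_0\subseteq B'$ and $Y_1\subseteq B''$. The translates of $B''\cup B_2\cup\varphi^2(B')$ under $\varphi^2$ make $H$ a strip of smaller width and period $2a$, and induction applies.

Otherwise, the translates of the $k$ paths form $k$ infinite paths, which $\varphi$ permutes. Replace $\varphi$ by $\varphi^{k!}$ and group the floors accordingly, so that each path is invariant. A component of a floor that meets none of the paths is a component of $H^\circ$. For any other component of a floor, the union of its translates is a component of $H^\circ$ and gives a regular strip. □

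Let $H$ be regular and $j-i\ge3$. Let $J(i,j)$ be the component of $H^\circ-Y_i-Y_j$ that contains $B_{i+2},\dots,B_{j-1}$. It has the following properties.

- It lies in $B_{i+1}\cup\dots\cup B_j$, and has between $(j-i-2)a$ and $(j-i)a$ vertices.
- Its neighborhood is $Y_i\cup Y_j\cup T$. We regard it as a piece with these ports, in this order.
- $H^\circ-J(i,j)$ has two components, one containing each end.

An *$n$-run* of $H$ in a graph is a copy of $J(0,n)$ together with an isomorphism from that piece. To *change its length* by $t$ is to replace it by $J(0,n+t)$.

A run inside a strip need not follow the floors of that strip. The next lemma says that this makes no difference to a change of length.

**Lemma 6:** There are $m_0$ and $n_0$, computable from $b$, with the following property. Let $H,H'$ be regular strips with the same width $k\le b$ and the same period. Suppose that $J(0,n^*)$ in $H$ contains pairwise nontouching runs of $H'$ whose apices are exactly those of $H$. Change their lengths by multiples of $m_0$, with total change $t$, where all old and new lengths are at least $n_0$. Then $J(0,n^*)$ becomes a piece isomorphic to $J(0,n^*+t)$.

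*Proof.* Put $m_0=(b!)!$. By induction, it suffices to change one $n$-run by $\pm m_0$. Let $\iota$ be its isomorphism, and let primes refer to $H'$. All lower bounds on $n$ needed below depend only on $b$.

A *cut* is a set $Y$ of $k$ vertices of $H^\circ$ that separates the two ends. Let $\mathrm{Left}(Y)$ be the component of $H^\circ-Y$ containing the left end. The *level* of $Y$ is
$$|\mathrm{Left}(Y)\setminus \mathrm{Left}(Y_0)|-|\mathrm{Left}(Y_0)\setminus \mathrm{Left}(Y)|.$$

A cut has exactly one vertex on each strand. If a floor avoids the cut, then these vertices lie all before it or all after it. Otherwise we could pass from end to end by changing strands in that floor. Among any $2k+1$ floors, one avoids the cut. Hence

$$\text{a cut that meets }B_i\text{ lies in }B_{i-2k}\cup\dots\cup B_{i+2k}. \tag{2}$$

For a vertex $v$ lying on some cut, let $h(v)$ be the least level of a cut through $v$.

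*Claim 1.* We have $h(\varphi v)=h(v)+a$, and $h$ is strictly increasing along each strand.

*Proof of Claim 1.* The first assertion holds because $\varphi$ has $a$ orbits. Let $u$ precede $v$ on a strand. Take a cut $Y$ through $v$ of level $h(v)$, and any cut $X$ through $u$. On every strand, choose the earlier of the vertices of $X$ and $Y$. The chosen set contains all neighbors of $\mathrm{Left}(X)\cap \mathrm{Left}(Y)$ in $H^\circ$. It is therefore a cut through $u$, and its left component lies in $\mathrm{Left}(Y)\setminus\{u\}$. Since $u\in\mathrm{Left}(Y)$, we get $h(u)<h(v)$. (*End of Proof of Claim 1*)

Put $M=J'(2,n-2)$. Call an index $i$ *central* if $2k+5\le i\le n-2k-5$.

*Claim 2.* After reversing $H$ if necessary, $\iota Y'_i$ is a cut for each central $i$, and $h(\iota v)-h'(v)$ has the same value for all $v\in Y'_i$ and all central $i$.

*Proof of Claim 2.* At most $4k$ floors of $H$ contain a neighbor of $\iota M$. For large $n$, the set $\iota M$ meets more floors than this. It therefore contains a floor and separates the ends.

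Every component of $H^\circ-\iota M$ meets $\iota Y'_2$ or $\iota Y'_{n-2}$. These two sets lie in the connected sets $\iota B'_2$ and $\iota B'_{n-1}$, which avoid $\iota M$. Thus there are exactly two components. Reverse $H$, if necessary, so that the left one contains $\iota Y'_2$. The assertion of the lemma is unaffected by this reversal.

It follows that $Y\subseteq M$ is a cut of $H'$ if and only if $\iota Y$ is a cut of $H$. In that case,

$$\mathrm{Left}(\iota Y)=(\text{the left component})\cup\iota(\mathrm{Left}(Y)\cap M). \tag{3}$$

So $\iota$ changes the levels of these cuts by a constant.

It remains to see that every cut through $\iota v$ lies in $\iota M$. Follow the strands of $H$ up to the cut $\iota Y'_2$, then the images of the strands of $H'$ up to the cut $\iota Y'_{n-2}$, and then the strands of $H$ again. These are $k$ disjoint paths between the ends. The proof of (2) applies to these paths and the floors $\iota B'_j$, and gives the required inclusion. (*End of Proof of Claim 2*)

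For central $i$, record which strand of $H$ contains each vertex of the list $\iota Y'_i$. Among $k!+1$ consecutive central indices, two indices $i$ and $i+d$ have the same record. For $v\in Y'_i$, the vertices $\iota\varphi'^dv$ and $\varphi^d\iota v$ then lie on the same strand and have the same value of $h$. By Claim 1,

$$\iota\varphi'^dv=\varphi^d\iota v\qquad(v\in Y'_i). \tag{4}$$

For a cut $Y$, define the *segment* from $Y$ to $\varphi^dY$ as the set $\mathrm{Left}(\varphi^dY)\setminus\mathrm{Left}(Y)$, with those incident edges that avoid $\mathrm{Left}(Y)$. The strip is the concatenation of the translates of this segment under $\varphi^d$. Omitting or doubling the segment therefore gives the strip again, with everything on its right shifted by $-d$ or $d$ floors.

By (3) and (4), $\iota$ carries the segment of $H'$ from $Y'_i$ to $Y'_{i+d}$ onto such a segment of $H$, and the gluing maps agree. Omitting or doubling it thus changes the lengths of the run and of $J(0,n^*)$ by the same amount $\pm d$.

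Finally, take $k!\,m_0$ disjoint blocks of $k!+1$ consecutive central indices. Some value $d\le k!$ occurs in at least $m_0$ blocks. Omit or double the segments in $m_0/d$ of them. □

### 4.4 Series Repetitions

**Lemma 7:** There is a bounded number $e$ such that no graph $\sigma\theta$ contains an $e$-run of a regular strip with width at most $b$ and at most $b$ apices.

*Proof.* Define the following bounded numbers, in this order:
$$\kappa=3bp\,\gamma(3b),\qquad q=(4\kappa)^\kappa,\qquad m=m_0\,\nu(3b)!,$$
$$n=n_0+\nu(3b)+3+qm,\qquad \lambda=n+6b,\qquad n_1=20bq\lambda.$$

Fix such a strip $H$, with period $a$. A *frame* is a run with an isomorphism from $J(-n_1,n+n_1)$. The image of $J(0,n)$ in a frame is an $n$-run, called a *site*. A *tube* is a component of the subgraph induced by the union of all sites.

A *plan* is a family of pairwise nontouching sites with positive integer weights. We require that the total weight in each tube is at most $q$, and that only tubes with more than $(n+2n_1)a$ vertices are used. To *execute* a plan is to change the length of each site by $\varepsilon m$ times its weight.

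*Claim.* Up to isomorphism, the result of a plan depends only on the total weight in each tube.

*Proof of Claim.* A frame contains $3b+1$ disjoint groups of $n+1$ consecutive floors. By Lemma 1, no apex of a frame lies in a set with at most $na$ vertices and at most $3b$ neighbors. In particular, it lies in no site. It also lies in no floor of a frame, since $B_i\subseteq J(i-2,i+1)$.

Consider a frame, and a site $\beta$ that meets one of its floors with index in $[-n_1/2,\,n+n_1/2]$. At most $n$ floors lie inside $\beta$, and at most $6b$ contain a neighbor of $\beta$. Since $\beta$ is connected and avoids the apices of the frame, it meets at most $\lambda$ floors and lies in their union. Its apices are adjacent to it and lie in no floor, so they are exactly the apices of the frame.

Now let $\alpha$ be a site that touches some site of a plan. Replace all sites of the plan that touch $\alpha$ by $\alpha$, with the sum of their weights. We show that this *move* does not change the result.

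Take a frame of $\alpha$. A tube used by the plan is larger than this frame, so if it meets the frame, it contains one of the at most $3b$ neighbors of the frame. Hence at most $3bq$ sites of the plan meet the frame. In the above range of indices we can therefore find floors $B_{i+1}$ and $B_j$, with $i+1\le0$ and $j>n$, that meet no site of the plan.

Each site of the plan lies in the image of $J(i,j)$ or does not touch it. The move takes place inside this image and preserves the total weight there. By Lemma 6, it preserves the result.

Fix a site $\alpha^*$ in a tube used by the plan. There is a sequence of successively touching sites that starts at a site of the plan, visits all sites of the plan in this tube, and ends at $\alpha^*$. The moves along it gather all the weight of the tube at $\alpha^*$. Doing this in every tube proves the claim. (*End of Proof of Claim*)

Call a site *inner* if it has a frame that avoids $P$. Define *inner tubes* from the inner sites. Inner sites and inner tubes lie in occurrences, and are the same in all occurrences of a variable.

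Let $U$ be the union of the frames that meet $P$. By Lemma 2, summing over all sides,
$$|N(U)|\le\kappa,\qquad |U|\le \kappa(n+2n_1)a.$$
Call an inner tube *special* if it meets $N(U)$. There are at most $\kappa$ special inner tubes.

A tube all of whose sites are inner is an inner tube. In any other tube, every inner tube touches $U$, and so is special or contained in $U$. The size of such a tube differs by at most $|U|$ from the total size of its special inner tubes.

Let $\ell$ be the greatest size of a tube, over all sides. An $e$-run with large $e$ gives $\ell\ge(e-2n_1-2)a$. We can thus choose a bounded $e$, independent of $H$, such that an $e$-run implies
$$\ell/(4q)>\kappa(n+2n_1)a.$$
Suppose this holds, and apply Lemma 3 to the sizes of the special inner tubes. In every inner tube $\zeta$ of every $\theta(x)$ with $\psi(|\zeta|)>0$, choose one inner site and change its length by $\varepsilon m\psi(|\zeta|)$. Types are preserved by (1).

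In each $\sigma\theta$, these changes execute a plan whose weight in every tube $\xi$ is $\psi(|\xi|)$. Isomorphisms preserve sites and tubes, so by the Claim all equations still hold. Since $\psi(\ell)\ge1$, this contradicts extremality. □

## 5. A Bound on the Size of Extremal Solutions

### 5.1 Overlapping Copies

A connected set $C$ is *tight* if no connected superset with at most $2|C|$ vertices has fewer neighbors. This condition rules out, for example, a complete binary tree with one leaf left out, which has many overlapping copies although there is no long run.

**Lemma 8:** In each $\sigma\theta$, a vertex lies in only boundedly many tight sets that have at most $b$ neighbors and are copies of each other.

*Proof.* Let $C_1,\dots,C_M$ be distinct such sets with a common vertex. List their neighborhoods as $(y_i^1,\dots,y_i^r)$ so that the pieces are isomorphic. By Ramsey's theorem, we may assume that the truth values of
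$$y_i^u=y_j^v,\qquad y_i^u\in C_j,\qquad y_j^u\in C_i$$
do not depend on the pair $i<j$. It suffices to bound $M$ under this assumption. Let $M>\gamma(b)+2$.

If $y_i^u=y_j^v$ for $i<j$, then $y_2^u=y_3^v=y_1^u=y_2^v$, so $u=v$ and this coordinate is constant. Let $T$ be the set of vertices in constant coordinates. For any other coordinate $u$, exactly one of $y_i^u\in C_j$ and $y_j^u\in C_i$ holds, for the following reasons.

- If neither held, a neighbor of $y_i^u$ in $C_i$ would lie in no other $C_j$. This contradicts Lemma 2.
- Thus each coordinate contributes at most one neighbor of $C_1\cup C_2$. If both held, coordinate $u$ would contribute none. This contradicts the tightness of $C_1$.

We can therefore write $N(C_i)=T\cup S_i^-\cup S_i^+$, where for $i<j$,
$$S_i^+\subseteq C_j,\qquad S_j^-\subseteq C_i,\qquad S_j^+\cap N[C_i]=S_i^-\cap N[C_j]=\emptyset.$$
Both $S_i^-$ and $S_i^+$ are nonempty, since the sets are connected, intersecting, distinct and of equal size.

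Let $j<i$. Each component of $C_{i+1}\setminus C_i$ contains a vertex of $S_i^+$, which is outside $C_j$. It avoids $N(C_j)$, because $N(C_j)\cap C_{i+1}=S_j^+\subseteq C_i$. Hence it avoids $C_j$. The sets $C_{i+1}\setminus C_i$ are therefore disjoint. By Lemma 2, for some $i$,
$$a:=|C_{i+1}\setminus C_i|\le\gamma(b)\,|C_i|/(M-1).$$

Consider graphs with left ports, right ports and the common ports $T$. We multiply them by gluing right ports to left ports and $T$ to $T$. Let $K$ be the piece of $C_i$, with left ports $S_i^-$ and right ports $S_i^+$. The union of the pieces of $C_i$ and $C_{i+1}$ factors in two ways:
$$W K\cong K W'.$$
Here $W$ has the vertices $(N[C_i]\setminus N[C_{i+1}])\cup S_{i+1}^-\cup T$ and the edges that meet $C_i$ but not $C_{i+1}$. Its left and right ports are the disjoint lists $S_i^-$ and $S_{i+1}^-$. The graph $W'$ is defined symmetrically, with ports $S_i^+$ and $S_{i+1}^+$.

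It follows that $W^jK\cong KW'^j$ for all $j$. The interior of the first factor on the right is connected, avoids $T$, and is adjacent to a left port. For $j>|C_i|+1$, its image therefore lies inside $W^j$, away from the right ports. Thus $C_i$ has a copy, avoiding the apices, in the strip $\cdots WWW\cdots$. This strip has period $a$, width at most $b$ and at most $b$ apices.

Put $c=2^bb!$. If $|C_i|>ca$, then by Lemma 5 the copy lies in a regular strip and meets at least $|C_i|/(2ca)$ consecutive floors. All but at most $2b$ of these floors lie inside it. As $|C_i|/a\ge(M-1)/\gamma(b)$, a sufficiently large bounded $M$ gives an $e$-run inside $C_i$. This contradicts Lemma 7. □

### 5.2 Decomposing a Solution at a Given Scale

Suppose that some vertices of $G$ are *marked*. A *cell* is the union of all components of the unmarked part that have one given neighborhood. Distinct cells do not touch.

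**Lemma 9:** There is a computable function $\Phi$ with the following property. Let $s\ge1$, and suppose that some $\sigma\theta$ has at least $s$ vertices. Then we can mark vertices in every $\sigma\theta$, and choose a set of interior vertices of every $\theta(x)$, its *core*, so that the following hold.

1. Every isomorphism between the graphs $\sigma\theta$ preserves marks.
2. In every occurrence of $x$, all neighbors of the core are marked. The marks inside the core are the same in all occurrences.
3. Every cell lies inside one copy of a core or touches none.
4. The number of marks outside the cores is bounded, independently of $s$.
5. The total number of vertices outside the cores is between $s$ and $\Phi(s)$.

*Proof.* In this proof, "bounded" includes independence of $s$. Call a set *small* if it is connected and has at most $s$ vertices and at most $b$ neighbors. Let $\mathrm{hull}(Q)$ be the union of $Q$ and the components of $G-Q$ with at most $s$ vertices. This set grows with $Q$.

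We use three standard consequences of the treewidth bound.

- (T1) Every $Q$ has a superset $Q'$ with $|Q'|\le b|Q|$ such that all components of $G-Q'$ have at most $b$ neighbors.
- (T2) From any set $C$ we can delete at most $bd$ vertices so that the remaining components have at most $|C|/d$ vertices.
- (T3) If $|V(G)|\ge s$, then some $Q_0$ with $|Q_0|\le b$ has $|\mathrm{hull}(Q_0)|\ge s$.

To see these, root a tree decomposition. For (T1), choose a bag for each vertex of $Q$ and close under lowest common ancestors. For (T2), repeatedly cut at a lowest bag whose subtree contains more than $|C|/d$ remaining vertices of $C$. For (T3), take a lowest bag whose subtree contains at least $s$ vertices.

*Step 1: The far vertices.* By Lemma 2, the small sets through a vertex $v$ are covered by at most $\gamma(b)$ of them. Let $A(v)$ be the union of the neighborhoods of these sets. Then

$$N[C]\subseteq\mathrm{hull}(A(v))\quad\text{for every small }C\ni v. \tag{5}$$

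In each $G$, put $Q_1=P\cup\bigcup_{v\in P}A(v)$ and $Q_2=Q_1\cup\bigcup_{v\in Q_1}A(v)$. In one $G$ with at least $s$ vertices, add to $Q_2$ a set given by (T3).

Let $Q_x$ consist of the vertices of $\theta(x)$ that belong to $Q_2$ in some occurrence. It has bounded size and contains the ports. A vertex of $\theta(x)$, or a copy of it, is *far* if it lies in a component of $\theta(x)-Q_x$ with more than $s$ vertices. The vertices of $G$ that are not far form the set $F=\mathrm{hull}(Q)$, where $Q$ is the union of $P$ and all copies of the sets $Q_x$.

*Step 2: Covering $F$.* A small set $K$ is a *petal* if at least $b+1$ small sets have neighborhood $N(K)$ and at least $|K|$ vertices. Of the small sets with a given neighborhood, all but at most $b$ are petals. By Lemma 1, no small set of size at most $|K|$ meets the neighborhood of a petal $K$. Hence intersecting petals are nested.

Apply (T1) to $Q$, obtaining $Q'$. The components of $G-Q'$ inside $F$ are small, and at most $b2^{|Q'|}$ of them are not petals. Apply (T2) with $d=2^{b+1}$ to each of these exceptions. Add the deleted vertices to $Q'$ and apply (T1) again, obtaining $Q''$.

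The components of $G-Q''$ inside the exceptions are small and have at most $s/2^{b+1}$ vertices. Again, only boundedly many are not petals. Each of these lies in a tight small set with at most $s/2$ vertices. Indeed, a set that is not tight can be enlarged to lose a neighbor while at most doubling, and this can happen at most $b$ times.

Let $\mathcal C$ be the bounded list of the tight sets so obtained, over all sides. In each $G$, let $\mathcal F$ be the family of all petals and all tight copies of members of $\mathcal C$. By construction, there is a set $R$ of bounded size such that

$$\text{every vertex of }F\setminus R\text{ lies in some }D\in\mathcal F\text{ with }N(D)\subseteq R. \tag{6}$$

*Step 3: The marks.* Mark a vertex if it lies in no member of $\mathcal F$, or if it is a neighbor of an inclusion-maximal member. Property 1 is immediate.

*Claim 1.* The set $F$ contains boundedly many marks. Every component of the unmarked part has at most $s$ vertices and boundedly many neighbors.

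*Proof of Claim 1.* By Lemma 8 and the nestedness of petals, each vertex lies in at most a bounded number $\mu$ of maximal members of $\mathcal F$.

A mark inside $D\in\mathcal F$ is a neighbor of a maximal member $M$. This $M$ meets $N(D)$, since otherwise $M\subseteq D$, and hence $M=D$. By (6), $F$ therefore contains at most $|R|+|R|\mu b$ marks.

An unmarked component meets some maximal member $D$, and lies inside it because $N(D)$ is marked. Its neighbors lie in $N(D)$ or among the at most $b^2\mu$ marks in $D$. (*End of Proof of Claim 1*)

*Claim 2.* A far vertex of $\theta(x)$ is marked in all occurrences or in none.

*Proof of Claim 2.* Consider its copy $v$ in any occurrence. Then $v\notin\mathrm{hull}(Q_2)$. Let $C$ be a small set with $v\in N[C]$. By (5), $C$ avoids $Q_1$. So it lies in the component of $G-Q_1$ containing $v$, which is interior to the occurrence and has more than $s$ vertices.

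This component contains a neighbor $u$ of $C$, and $u\notin\mathrm{hull}(Q_1)$. By (5) again, every small set with neighborhood $N(C)$ avoids $P$, and so is interior to the same occurrence.

Whether $C$ is a petal can thus be read in $\theta(x)$. Every small superset of $C$ also has $v$ in its closed neighborhood, so the same conclusions apply to it. If $|C|\le s/2$, every witness that $C$ is not tight is such a superset. Hence membership and maximality in $\mathcal F$ can be read in $\theta(x)$ for all small $C$ with $v\in N[C]$. These data determine whether $v$ is marked. (*End of Proof of Claim 2*)

*Step 4: The cores.* Enlarge $Q_x$ to a set $R_x$ by adding every vertex that, in some occurrence, is a neighbor of an unmarked component meeting that copy of $Q_x$. By Claim 1, $R_x$ has bounded size. The core of $\theta(x)$ is the union of the components of $\theta(x)-R_x$ that contain a marked far vertex.

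Let $I$ be one of these components. All its vertices are far. A neighbor $y$ of $I$ is either a far vertex of $R_x$ or a vertex of $Q_x$. In the first case, $y$ is marked in some occurrence, and hence in all. In the second case, suppose that $y$ is unmarked in some occurrence. Then $I$ avoids the neighborhood of the unmarked component of $y$, so it lies in that component. This is impossible, because $I$ contains a mark. With Claim 2, this proves Property 2.

An unmarked component that touches $I$ lies inside $I$ and has a neighbor in $I$. Every component of the same cell has this neighbor too, and so lies inside $I$. This proves Property 3.

A mark outside the cores lies in $F$ or in a copy of some $R_x$, which gives Property 4.

The cores avoid $F$, so our use of (T3) gives the lower bound in Property 5. By Properties 3 and 4, there are boundedly many cells outside the cores, each with boundedly many neighbors. Their components have at most $s$ vertices, so they fall into a computable number of isomorphism classes. Lemma 4 bounds the number of components of a cell in each class. This defines $\Phi(s)$. □

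### 5.3 Comparing Two Scales

*Proof of Theorem 2.* Take a decomposition at scale $s$ from Lemma 9. Choose pieces $K_1,\dots,K_u$ such that every cell outside the cores is a copy of exactly one $K_i$, and each $K_i$ is used. Regard each core as a piece whose ports are its neighbors, in a fixed order.

The *skeleton* of a side $\sigma$ consists of the subgraph of $\sigma\theta$ on the marks outside the cores, together with

- an edge labeled $x$ for each copy of the core of $\theta(x)$, and
- an edge labeled $i$ for each cell outside the cores that is a copy of $K_i$, attached according to some isomorphism.

Substituting the cores and the $K_i$ into the skeleton gives back $\sigma\theta$.

The *state* at scale $s$ consists of the skeletons up to isomorphism, the types of the cores, the types of the $K_i$, and the groups $\Gamma_i$. Here $\Gamma_i$ is the group of those permutations of the ports of $K_i$ that extend to automorphisms of its graph. The number $u$ and the number of possible states are bounded independently of $s$. The *weight vector* lists the numbers of interior vertices of the $K_i$.

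We may assume $\Phi(s)\ge s$. Put $s_1=1$ and $s_{j+1}=\Phi(s_j)+1$, and consider the scales $s_j$ to which Lemma 9 applies.

*Claim.* There are no two such scales $s<s'$ with the same state and with the weight vector at $s$ componentwise at most that at $s'$.

*Proof of Claim.* Suppose there are, and let $K_i$ and $K'_i$ be the pieces at $s$ and $s'$. By Property 5, more vertices lie outside the cores at $s'$ than at $s$. The skeletons agree, so some $K_i$ is strictly smaller than $K'_i$.

Assume first that $\varepsilon=-1$. In the core of $\theta(x)$ at scale $s'$, replace every cell that is a copy of some $K'_i$ by $K_i$. By Properties 2 and 3, these cells are the same in all occurrences. The resulting piece has the type of the core at $s'$, which is also the type of the core at $s$. Put this piece into $\theta(x)$ in place of the core at scale $s$, and call the result $\theta^*(x)$. Then $\theta^*(x)$ has the type of $\theta(x)$, so it satisfies the constraint.

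The graph $\sigma\theta^*$ is the common skeleton, filled with the $K_i$ and the modified cores. It is therefore isomorphic to the graph obtained from $\sigma\theta$ by replacing *every* cell at scale $s'$ that is a copy of some $K'_i$ by $K_i$.

Since $\Gamma_i=\Gamma'_i$, this last operation does not depend on the isomorphisms used in the replacements. By Property 1, it takes $g_j\theta$ and $f_j\theta$ to isomorphic graphs. So $\theta^*$ is a solution. No replaced cell grows and at least one shrinks, which contradicts extremality.

If $\varepsilon=1$, exchange the roles of $s$ and $s'$ to obtain a larger solution. (*End of Proof of Claim*)

Now consider all finite sequences of pairs (state, vector) in which the $j$-th vector has entries at most $\Phi(s_j)$, and no two terms are related as in the Claim. States can be treated here as symbols from a set of known size. These sequences form a computable, finitely branching tree.

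By Dickson's lemma, every infinite sequence in $\mathbb N^u$ has a term that is componentwise at most a later term. So the tree has no infinite branch, and by König's lemma it is finite. Its height $j_0$ can be found by exhaustive search.

By the Claim, Lemma 9 cannot apply at all of the scales $s_1,\dots,s_{j_0+1}$. Hence every $\sigma\theta$ has fewer than $s_{j_0+1}$ vertices, and we can take $B=p\,s_{j_0+1}$. □

## 6. Conclusion

We have proved that solvability of term graph equations, and finiteness of their solution sets, are decidable over graphs of bounded treewidth with CMSO constraints. This carries the decidability of word equations and of context unification over to all these graph classes. In particular, one can decide whether two graph patterns with repeated variables have no common example, finitely many, or infinitely many. With CMSO constraints, bounded treewidth is the exact limit among minor-closed classes.

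Our size bound comes from Dickson's lemma and gives no useful complexity estimate. Word equations and context unification are in PSPACE [6], [10], and a natural next question is whether a comparable bound holds for fixed treewidth and fixed constraints. Another is to find a finite description of all solutions, which would be useful for resolution and learning in formal graph systems.
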